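# A Worst-Case Computational Efficiency Bound for Average Treatment Effects with Unmeasured Confounding and Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

In proximal causal inference, a correct parametric model for the outcome bridge function can bring the variance of an average treatment effect estimator below the doubly robust efficiency bound. Ai and Shan (2025) obtain the full gain in fixed dimension by the generalized method of moments. We ask how much of it is available in polynomial time when the dimension grows and the sample size is polynomial in the dimension. For logistic, probit and other curved links, we construct families of discrete laws on which the scaled risk of their estimator stays bounded, while the doubly robust bound diverges more slowly than the sample size. Unless NP = RP, no polynomial-time estimator improves on the doubly robust bound by any fixed factor uniformly over these families. A doubly robust estimator attains the bound there, so the constant is sharp. With a weaker treatment proxy, even the sign of the effect is out of reach in polynomial time. The same conclusions hold for a four-parameter linear bridge with many covariates, provided that learning parity with noise is hard. Additionally, under polynomial bounds on support size and conditioning, full efficiency is attainable in polynomial time if the link is linear or the integral equation is well posed.

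## 1 Introduction

When a confounder goes unrecorded, adjusting for the recorded covariates no longer identifies the average treatment effect (ATE). Proximal causal inference restores identification from two proxies of the missing confounder (Miao, Geng and Tchetgen Tchetgen, 2018). It replaces the outcome regression by an *outcome bridge function*, the solution of an integral equation. Cui et al. (2024) added a treatment bridge function and obtained a doubly robust (DR) estimator. When both bridges are correctly specified, its asymptotic variance is $V_{\tau,\mathrm{eff}}$, the efficiency bound for an unrestricted outcome bridge.

Ai and Shan (2025) showed that a parametric outcome bridge allows more. They estimate the bridge and the ATE jointly by the generalized method of moments (GMM) with a growing sieve of instruments. The resulting variance $V_\tau\le V_{\tau,\mathrm{eff}}$ is the efficiency bound of the parametric bridge model, and the method can be run with standard software. Their theory keeps the dimension fixed. Two steps of the procedure become expensive as the dimension grows: a nonlinear bridge makes the criterion nonconvex, and a tensor-product sieve has exponentially many terms. It is natural to hope that a better algorithm would keep at least part of the gain.

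This paper shows that in the worst case no part of it can be kept. Our results are as follows.

(i) For discrete laws with binary outcomes and polynomially bounded support size and conditioning, the estimator of Ai and Shan stays efficient at polynomial sample sizes. Its risk can be matched in polynomial time if the link is linear or the integral equation is well posed (Theorem 1).

(ii) For every curved link, as defined in Section 2, there are families of such laws on which $V_\tau$ is bounded and $V_{\tau,\mathrm{eff}}$ diverges more slowly than the sample size. If NP ≠ RP, the best variance that a polynomial-time estimator can guarantee on them is $V_{\tau,\mathrm{eff}}$, with constant exactly one. When $V_{\tau,\mathrm{eff}}$ diverges faster than the sample size, such an estimator cannot guarantee to find the sign of the ATE better than a coin toss (Theorem 2).

(iii) The same holds for a linear bridge with four parameters and many binary covariates, if learning parity with noise is hard (Theorem 3).

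The main result is (ii). The difficulty is that an estimator with 99% of the DR variance reveals very little, yet we must use it to solve satisfiability. We encode a satisfying assignment in a parameter about which the data otherwise carry only weak information. An estimator can beat the information bound at one value of that parameter, but not at every point of a suitable finite grid. Running it on data simulated at each grid point therefore exposes one value that the parameter cannot have. One such exclusion at a time is enough to prune a search tree.

Three lines of earlier work are relevant. The first concerns efficiency bounds and their attainment in conditional moment models (Donald, Imbens and Newey, 2003; Ai and Chen, 2012; Chen and Xie, 2025). It does not restrict running time, and our Theorem 1 uses its standard arguments.

The second concerns the computation of GMM. Zhu (2018) proved that minimizing the criterion of instrumental variable quantile regression is NP-hard. He also showed that efficiency can be reached from a suitable starting value without solving that problem. Forneron and Zhong (2023) proved global convergence of Gauss–Newton iterations under a global rank condition. Hardness of one criterion leaves other estimators open. Our bounds cover all polynomial-time estimators, on samples from a correctly specified and globally identified model.

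The third concerns gaps between statistical and computational limits. Most rest on average-case assumptions (Decatur, Goldreich and Ron, 2000; Berthet and Rigollet, 2013). Zhang, Wainwright and Jordan (2014) used a worst-case assumption for regression estimators with sparse output. The closest work is Blanc, Koch, Strassle and Tan (2025), who derive sample complexity gaps in learning from NP-hardness. We borrow from them, and from Decatur et al., the device of placing a computationally inaccessible copy of the answer in the data. The pruning step follows work on membership comparable sets (Beigel, Kummer and Stephan, 1995; Ogihara, 1995). The gaps just cited concern orders of magnitude. To our knowledge, a sharp variance constant has not previously been derived from NP ≠ RP.

Section 2 sets out the model, and Section 3 gives the upper bounds. Section 4 states the lower bounds, and Section 5 constructs the hard families. Section 6 discusses the scope of the results. All proofs are in the supplement.

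## 2 Basic framework

Let $A\in\{0,1\}$ be the treatment, $S=2A-1$, and $Y=Y(A)$ the outcome, with binary potential outcomes $Y(a)$. The confounder $U$ is unmeasured, $X$ is a covariate, and $Z$ and $W$ are the treatment and outcome proxies. We observe $N$ independent copies of $O=(A,Y,W,X,Z)$. The target is $\tau_0=E\{Y(1)-Y(0)\}$, and we write $\mathrm{MSE}(T)=E(T-\tau_0)^2$.

**Assumption 1.**

(i) $Y(a)\perp A\mid U,X$ for $a=0,1$.

(ii) $1/5\le \mathrm{pr}(A=1\mid U,X)\le 4/5$.

(iii) $Z\perp Y\mid A,U,X$ and $W\perp(A,Z)\mid U,X$.

(iv) Given any value of $(A,X)$, each of $E\{f(U)\mid Z,A,X\}=0$ and $E\{f(U)\mid W,A,X\}=0$ implies $f(U)=0$.

(v) The conditional expectation operators between functions of $(W,A,X)$ and functions of $(Z,A,X)$ are both surjective.

This collects Assumptions 1 and 3 of Ai and Shan. It gives unique bridge functions $h$ and $q$ with

$$E\{Y-h(W,A,X)\mid Z,A,X\}=0,\qquad E\{q(Z,A,X)\mid W,A,X\}=1/f(A\mid W,X),$$

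where $f(a\mid W,X)=\mathrm{pr}(A=a\mid W,X)$. With $\Delta=h(W,1,X)-h(W,0,X)$, we have $\tau_0=E\Delta=E(SqY)$ (Miao et al., 2018; Cui et al., 2024).

We take the bridge to be a generalized linear model in each arm:

$$h(w,a;\gamma)=\phi(\gamma_a^{\top}w),\qquad \gamma=(\gamma_0,\gamma_1)\in\Gamma=[-\bar\gamma,\bar\gamma]^p. \tag{1}$$

The true value is $\gamma^*$. The vector $W$ may contain a constant and functions of $X$. A *link* $\phi$ is a twice continuously differentiable function with $\phi'>0$, such that $\phi$ and $\phi'$ can be evaluated on compact intervals in time polynomial in the number of digits. We call it *curved* if $0<\phi(b)<1$ and $\phi''(b)\ne0$ at some point $b$, which may be taken rational. The logistic, probit, complementary log-log and log-linear models all have curved links.

For a function $t$ of $(Z,A,X)$, put $\mathcal V(t)=E\{\Delta-\tau_0+t\,(Y-h)\}^2$. The two efficiency bounds are

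$$V_{\tau,\mathrm{eff}}=\mathcal V(Sq),\qquad V_\tau=\min\{\mathcal V(t):E(t\,\nabla_\gamma h)=E(\nabla_\gamma\Delta)\}. \tag{2}$$

Completing the square shows that the minimizer is the function $t$ in Theorem 1 of Ai and Shan. Since $Sq$ satisfies the constraint, $V_\tau\le V_{\tau,\mathrm{eff}}$.

## 3 Estimation

All our laws are discrete. We call a value of $(Z,A,X)$ a *cell*, and take the sieve $u_K$ to be the vector of indicators of the $K$ cells. With $\beta=(\gamma,\tau)\in\Gamma\times[-2,2]$, let

$$g(O;\beta)=\begin{pmatrix}\{Y-h(W,A;\gamma)\}\,u_K\\ \tau-h(W,1;\gamma)+h(W,0;\gamma)\end{pmatrix}.$$

Let $G(\beta)$ be its sample mean, and let $\Upsilon=E(gg^\top)$ at $\beta^*=(\gamma^*,\tau_0)$.

The estimator of Ai and Shan first minimizes $\|G\|^2$ to obtain $\check\beta$. It then forms the sample version $\widehat\Upsilon$ of $\Upsilon$ at $\check\beta$ and minimizes $G^\top\widehat\Upsilon^{-1}G$ to obtain $\widehat\beta=(\widehat\gamma,\widehat\tau)$. We set $\widehat\tau=0$ if $\widehat\Upsilon$ is singular.

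**Assumption 2.** Model (1) is correct, and for a number $L\ge2$:

(i) $p\le L$, $O$ takes at most $L$ values, $\|W\|_1\le2$, and $\|\gamma^*\|_\infty\le\bar\gamma-1$.

(ii) $\|E[\{Y-h(W,A;\gamma)\}u_K]\|\ge\|\gamma-\gamma^*\|/L$ for all $\gamma\in\Gamma$.

(iii) The smallest eigenvalue of $\Upsilon$ is at least $1/L$.

These are quantitative forms of the usual identification and nonsingularity conditions.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. There are an absolute constant $c_1$ and a constant $C$ depending only on $(\phi,\bar\gamma)$ such that:*

*(i) The GMM estimator satisfies*

$$\left|\{N\,\mathrm{MSE}(\widehat\tau)\}^{1/2}-V_\tau^{1/2}\right|\le CL^{c_1}N^{-1/2}.$$

*(ii) An estimator computable in time polynomial in the size of the data satisfies the same bound if $\phi$ is the identity, or if*

$$\|E\{f(W,A,X)u_K\}\|\ge \max|f|/L\quad\text{for every function } f. \tag{3}$$

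Thus a sample size polynomial in $L$ suffices for efficiency. Condition (3), where the maximum is over the support, says that the integral equation is well posed. It follows from Assumption 2(iii) in ordinary regression, where $U$ is constant and $W$ and $Z$ are functions of $X$. Within Assumption 2, the gain of outcome regression over DR estimation is therefore always available in polynomial time when there is no unmeasured confounding.

## 4 Large-sample lower bounds

We index problems by a dimension $n\to\infty$ and take $N=n^\kappa$. Here $\kappa$ is any fixed integer above an absolute constant $\kappa_0$. The families of Section 5 depend on a number $\rho=\rho_n\in(0,1/4]$, which measures the strength of the treatment proxy among confounded treated units. Throughout, $\rho_n$ is rational, is computable in time polynomial in $n$, and tends to zero. The convergence may be very slow.

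A *polynomial-time estimator* is a randomized algorithm that takes $n$ and the sample and runs in time polynomial in $n$. In each family the treatment bridge $q$ is known. One such estimator is therefore

$$\widehat\tau_{\mathrm{DR}}=\frac1N\sum_{i=1}^N S_i\,q(Z_i,A_i,X_i)(Y_i-\mu),$$

the DR estimator whose working outcome bridge is the constant $\mu$ of Section 5. The hypothesis NP ≠ RP says that satisfiability has no randomized polynomial-time algorithm.

**Theorem 2.** *Let $\phi$ be curved at $b$, let $\bar\gamma\ge|b|+2$, and let $\mathcal P_n$ be the family of Section 5.2, which has $p=2n+6$ and $K=8n+8$. There are constants $C,c_0>0$, depending only on $(\phi,b,\bar\gamma)$, for which the following hold.*

*(i) Every law in $\mathcal P_n$ satisfies Assumptions 1 and 2 with $L=Cn^3$. Uniformly over $\mathcal P_n$,*

$$V_\tau\le C,\qquad V_{\tau,\mathrm{eff}}\asymp\rho_n^{-2},\qquad N\,\mathrm{MSE}(\widehat\tau)-V_\tau\to0. \tag{4}$$

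*(ii) If NP ≠ RP and $N\rho_n^2\to\infty$, every polynomial-time estimator $T$ satisfies*

$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_n}\frac{N\,\mathrm{MSE}_P(T)}{V_{\tau,\mathrm{eff}}(P)}\ge1 .$$

*For $T=\widehat\tau_{\mathrm{DR}}$, the left side is at most 1.*

*(iii) If NP ≠ RP and $N\rho_n^2\to0$, every polynomial-time estimator $T$ satisfies*

$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P_n:\,|\tau_0|\ge c_0}\mathrm{pr}_P(\operatorname{sign}T=\operatorname{sign}\tau_0)\le\frac12 .$$

By (4), the ratio in (ii) tends to zero for the GMM estimator, and the probability in (iii) tends to one. Raising $\kappa$ does not close the gap in (ii). Theorem 1(ii) shows that, under Assumption 2 with polynomial $L$, such an example needs both a nonlinear link and an ill-posed integral equation.

**Remark 1.** The lower bounds hold even if the estimator is given the matrix $M$ of Section 5.2, and hence the whole law of $(U,X,A,Z,W)$. The reduction also has linear size. An estimator that violated (ii) or (iii) in time $2^{o(n)}$ would solve uniquely satisfiable circuits of size $s$ in randomized time $2^{o(s)}$.

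With a linear bridge, as in the numerical work of Ai and Shan, the optimization is easy and the remaining cost is the size of the sieve. On $\{-1,1\}^n$, the tensor-product basis consists of the parities $\chi_J(x)=\prod_{j\in J}x_j$.

**Assumption 3.** Let $X$ be uniform on $\{-1,1\}^n$ and let $B$ be a sign. No randomized polynomial-time test, using independent copies of $(X,B)$, has error probability tending to zero both when $E(B\mid X)=0$ and, uniformly in $J\neq\emptyset$, when $E(B\mid X)=\chi_J(X)/2$.

This is a weak form of the conjecture that learning parity with noise is hard (Blum, Furst, Kearns and Lipton, 1993).

**Theorem 3.** *Let $\phi$ be the identity, let $\bar\gamma\ge2$, and let $\mathcal P_n'$ be the family of Section 5.3, which has $p=4$ and $X\in\{-1,1\}^n$. Its laws satisfy Assumption 1 and model (1). Statement (4) holds uniformly over $\mathcal P_n'$ when $\widehat\tau$ is GMM with one parity selected by exhaustive search. Parts (ii) and (iii) of Theorem 2 hold for $\mathcal P_n'$, with Assumption 3 in place of NP ≠ RP.*

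Under Assumption 3, no polynomial-time substitute for the tensor-product sieve can therefore guarantee any fixed share of the gain.

## 5 Construction details

### 5.1 The core law

Fix $\mu\in(0,1)$ and put $\sigma^2=\mu(1-\mu)$. Let $\rho^{(1)}=\rho$ and $\rho^{(0)}=1/4$. Draw $Z$ and $S$ as independent fair signs, and then draw signs $U$ and $\omega$ with

$$E(U\mid Z,A)=\rho^{(A)}Z-S/2,\qquad E(\omega\mid U,Z,A)=U/2. \tag{5}$$

The outcome proxy $W$ will be a one-to-one function of $\omega$. Given these variables, $Y(0)$ and $Y(1)$ are Bernoulli with means

$$\mu+\nu\omega\qquad\text{and}\qquad \mu+\theta\,\frac{(U+1/2)(1-\omega/4)}{1+U\omega/2}. \tag{6}$$

Here $\nu$ is known and $\theta$ is unknown. The fraction in (6) is at most $15/4$ in absolute value. It is chosen so that the effect is $\theta/2$, while the observed law depends on $\theta$ only through $\rho\theta$.

### 5.2 A curved link

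Put $\mu=\phi(b)$ and $\nu=0$. Fix a rational $r\in(0,1/3]$ small enough that:

- $\phi''$ has no zero on $[b-r\bar\gamma,b+r\bar\gamma]$;
- $\max\phi'\le(5/3)\min\phi'$ on $[b-r,b+r]$;
- $|\phi(b\pm r)-\mu|\le\sigma^2/3$.

Choose $\lambda\in(0,1)$ so that

$$H(x)=\lambda\phi(b+rx)+(1-\lambda)\phi(b-rx)-\mu$$

vanishes at $x=1$. It also vanishes at $x=0$, and $|H''|$ is bounded below on $[-\bar\gamma,\bar\gamma]$. The error formula for linear interpolation then gives, for some $c>0$,

$$|H(x)|\ge c\,|x(x-1)|\qquad(|x|\le\bar\gamma). \tag{7}$$

A single moment condition can thus force a coefficient to be 0 or 1 without saying which.

Call an $n\times n$ zero-one matrix $M$ *admissible* if each row has between one and three ones and $Mv=\mathbf 1$ has exactly one solution $v\in\{0,1\}^n$. Read this solution as the number

$$\xi=\sum_{j=1}^n d_jv_j\in[-1,1),\qquad d_1=-1,\quad d_j=2^{1-j}\ \ (j\ge2).$$

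Define $\theta$ and $\xi'$ by

$$\phi(b+r\xi)=\mu+5\theta/2,\qquad \phi(b+r\xi')=\mu-3\theta/2. \tag{8}$$

The second condition on $r$ gives $|\xi'|\le1$.

The proxy $W$ lies in $\mathbb R^{n+3}$, with unit vectors $e_0,e_+,e_-,e_1,\dots,e_n$. The true coefficients are

$$\gamma_0^*=be_0,\qquad \gamma_1^*=be_0+\xi e_++\xi'e_-+\sum_j v_je_j .$$

The covariate $X$ labels $2n+2$ strata. The *core* stratum has probability $1/2$ and follows Section 5.1, with $W=e_0+re_\pm$ according to the sign of $\omega$. In every other stratum, $A$ is an independent fair coin, $U=Z$, and $W=e_0+r\omega D$, as follows.

| Stratum | Probability | $D$ | Law of the signs $(Z,\omega)$ |
|---|---|---|---|
| key | $1/6$ | $e_+-\sum_jd_je_j$ | $Z=\omega$, $\ \mathrm{pr}(\omega=1)=\lambda$ |
| row $i\le n$ | $1/(6n)$ | $\sum_jM_{ij}e_j$ | $Z=\omega$, $\ \mathrm{pr}(\omega=1)=\lambda$ |
| bit $j\le n$ | $\propto j^{-2}$, total $1/6$ | $e_j$ | $Z$ fair, $\ \mathrm{pr}(\omega=1\mid Z)=\lambda+\eta Z$ |

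Here $\eta=2^{-n}\lambda(1-\lambda)$; it is nonzero only so that Assumption 1(iv)–(v) holds.

Outside the core, given the other variables, $Y(a)$ is Bernoulli with mean $E\{h(W,a;\gamma^*)\mid U,X\}$. For $a=0$ this mean is $\mu$. For $a=1$ it equals

$$\mu\ \ \text{(key)},\qquad \phi(b+r\omega)\ \ \text{(row)},\qquad \mu+\eta Z\{\phi(b+rv_j)-\phi(b-rv_j)\}\ \ \text{(bit } j). \tag{9}$$

This defines a law $P_M$, and $\mathcal P_n=\{P_M: M\text{ admissible}\}$. The bit and row strata identify $v$, and the key stratum converts $v$ into $\xi$. Yet by (9), all these strata can be simulated to within $2^{-n}$ without knowing $v$.

### 5.3 The identity link

Put $\mu=1/2$, $\nu=1/8$ and $W=(1,\omega)^\top$. Let $X$ be uniform on $\{-1,1\}^n$ and independent of $(Z,A)$. Follow Section 5.1, but replace the first equation in (5) by

$$E(U\mid Z,A,X)=\rho^{(A)}Z-S/2+\chi_J(X)/8. \tag{10}$$

The family $\mathcal P_n'$ consists of these laws for $J\ne\emptyset$ and $|\theta|\le1/32$. Averaging over $X$ gives the core law.

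The estimator in Theorem 3 chooses $\widehat J\neq\emptyset$ to maximize the sample mean of $\omega\chi_J(X)$. It then applies GMM with $X$ replaced by $\chi_{\widehat J}(X)$.

## 6 Discussion

Ai and Shan present the difference between $V_\tau$ and $V_{\tau,\mathrm{eff}}$ as the price of robustness. In our families, under the stated hardness assumptions, it is also the price of polynomial running time, although the bridge model is correct. In Theorem 2 the parametric model removes the statistical cost of an ill-posed equation, and that cost returns as computation.

These are worst-case results in growing dimension. They do not contradict the fixed-dimensional theory, and they do not say that typical applications are hard. The lower bounds hold along infinitely many dimensions, and the exact constant uses $\rho_n\to0$. The matching upper bound is for our families; we do not claim that $V_{\tau,\mathrm{eff}}$ is attainable in polynomial time in every proximal model. Whether a similar gap occurs for natural random designs is open.

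# Supplement

## S1 Preliminaries

**Notation.** Positive constants $c,C$ may change from line to line. They never depend on $n$, $\rho$ or the law. Let $\alpha$ be the probability of the core. Thus $\alpha=1/2$ in $\mathcal P_n$, and $\alpha=1$ in $\mathcal P_n'$, where we count every observation as core. Put

$$V^\circ=\alpha\sigma^2/(2\rho^2).$$

In both families, all the means in (6) and (9) lie within $\sigma^2/2$ of $\mu$. They are therefore bounded away from 0 and 1.

Fix a rational $\bar\theta\in(0,1/64]$. For $\mathcal P_n$, require also $5\bar\theta\le|\phi(b\pm r)-\mu|$. The constant in part (iii) of the theorems is $c_0=\alpha\bar\theta/4$.

**Unique satisfiability.** We use the theorem of Valiant and Vazirani (1986) in the following form. Suppose a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every Boolean circuit that has exactly one. Then NP = RP.

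## S2 Intermediate lemmas

**Lemma S1.** *Every law in $\mathcal P_n$ or $\mathcal P_n'$ satisfies Assumption 1 and model (1), with $\tau_0=\alpha\theta/2$. The treatment bridge is $q=2+SZ/\rho^{(A)}$ in the core and $q=2$ elsewhere. Uniformly,*

$$V_{\tau,\mathrm{eff}}=V^\circ\left\{1+\frac{15\theta^2}{4\sigma^2}+O(\rho)\right\},\qquad N\,\mathrm{MSE}(\widehat\tau_{\mathrm{DR}})=V^\circ\{1+O(\rho)\}.$$

*Under the core law of Section 5.1,*

$$\mathrm{pr}(Y=1\mid\omega,Z,A=1)=\mu+\theta\rho Z\,\frac{4-\omega}{4-\omega+2\rho\omega Z}. \tag{S1}$$

*Proof.* By construction $(Y(0),Y(1),W)\perp(A,Z)\mid U,X$. This gives Assumption 1(i) and (iii).

Write $k=0$ for $\mathcal P_n$ and $k=\chi_J(X)/8$ for $\mathcal P_n'$. In the core, with $s=2a-1$,

$$\mathrm{pr}(Z=z,A=a\mid U,X)=\frac{1+U(\rho^{(a)}z-s/2+k)}{4(1+Uk)}. \tag{S2}$$

Summing over $z$ gives a propensity in $[3/14,11/14]$. Elsewhere the propensity is $1/2$, so (ii) holds. Given $(A,X)$, the variables $U,Z,W$ are two-valued and pairwise dependent. All the relevant $2\times2$ matrices are therefore invertible, which gives (iv) and (v).

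Multiplying (S2) by $2+sz/\rho^{(a)}$ and summing over $z$ gives 1. Since $W\perp(A,Z)\mid U,X$, it follows that $E\{q\,1(A=a)\mid W,X\}=1$. This is the treatment bridge equation. Outside the core, $q=2$ is immediate.

In the core, (5) and (6) give $E\{Y(1)\mid U,X\}=\mu+\theta(U+1/2)$. The outcome bridge there is therefore

$$\mu+\nu\omega\quad(a=0),\qquad \mu+\theta(2\omega+1/2)\quad(a=1).$$

This has the form (1), by (8) in $\mathcal P_n$ and directly in $\mathcal P_n'$. Outside the core, the bridge equation holds by definition. Since $EU=E\omega=0$ in the core, the effect there is $\theta/2$. By (9) and $H(1)=0$, the effect in every other stratum is zero.

Under the core law, summing over $U$ gives

$$\mathrm{pr}(\omega\mid Z,A=1)=\tfrac12(1-\omega/4+\rho\omega Z/2),$$

$$\mathrm{pr}(Y=1,\omega\mid Z,A=1)=\mu\,\mathrm{pr}(\omega\mid Z,A=1)+\tfrac12\theta\rho Z(1-\omega/4).$$

These prove (S1), and show that $E(Y\mid\omega,A=1)=\mu$ and $E(\omega\mid A=1)=-1/4$. Among treated core units we thus have $E(Y-\mu)^2=\sigma^2$ and $E(Y-h)^2=\sigma^2+15\theta^2/4$.

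Finally, $\rho Sq=1(\text{core})AZ+O(\rho)$, and $Y$, $h$ and $\Delta$ are bounded. The estimator $\widehat\tau_{\mathrm{DR}}$ is unbiased because $E(Sq)=0$. Treated core units have probability $\alpha/2$, so both variance formulas follow. ∎

**Lemma S2.** *Every law in $\mathcal P_n$ satisfies Assumption 2 with $L=Cn^3$, and has $V_\tau\le C$.*

*Proof.* Assumption 2(i) is immediate, since $\|D\|_1\le3$ and $r\le1/3$. Every cell has probability at least $c/n^2$.

*Identification.* Let $\gamma\in\Gamma$, and let $\delta$ be the largest value over cells of $|E\{Y-h(W,A;\gamma)\mid Z,A,X\}|$. For Assumption 2(ii) it suffices to show $\|\gamma-\gamma^*\|_\infty\le C\delta$. Since each coordinate is bounded, we may assume that $\delta$ is below a small constant. Fix an arm $a$ and write $\zeta=\gamma_a$. Note that $\phi'$ is bounded above and below on $[-2\bar\gamma,2\bar\gamma]$.

The two key cells give $|\zeta_0\pm r\zeta^\top D-b|\le C\delta$. Hence

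$$|\zeta_0-b|\le C\delta,\qquad \Big|\zeta_+-\sum_jd_j\zeta_j\Big|\le C\delta. \tag{S3}$$

Averaging over $Z$ in bit stratum $j$ now gives $|H(\zeta_j)|\le C\delta$. By (7), $\zeta_j$ is within $C\delta$ of some $v_j'\in\{0,1\}$.

Row stratum $i$ gives $|\sum_jM_{ij}\zeta_j-a|\le C\delta$. A row has at most three ones, so the integer $(Mv')_i-a$ is at most $C\delta$ in absolute value, and must be zero. If $a=1$, then $v'=v$. If $a=0$, then $v'=0$, because uniqueness of $v$ rules out a zero column of $M$. Thus $|\zeta_j-av_j|\le C\delta$ for all $j\ge1$.

As $\sum_j|d_j|\le2$, (S3) gives $|\zeta_+-a\xi|\le C\delta$. Averaging over $Z$ in the core, where $\mathrm{pr}(\omega=-1\mid A)\ge3/8$, then gives $|\zeta_--a\xi'|\le C\delta$.

*Nonsingularity.* Let $f$ be a function of the cell and $k$ a real number. Taking the conditional mean given the cell, and separately the conditional variance given the cell and $W$, we obtain

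$$E\{f(Y-h)+k(\tau_0-\Delta)\}^2\ge\max\big[k^2\operatorname{var}\{E(\Delta\mid Z,A,X)\},\ c\,Ef^2\big]. \tag{S4}$$

We have $\Delta=0$ in the key stratum, and $\Delta=\phi(b+r)-\mu$ in the row cells with $Z=1$. Both events have probability bounded below, so the variance in (S4) is at least $c$. The smallest eigenvalue of $\Upsilon$ is therefore at least $c/n^2$.

*The bound on $V_\tau$.* Let $\dot h$ be the derivative of $h$ at $\gamma^*$ in an arbitrary direction, and now put $\delta^2=E[\{E(\dot h\mid Z,A,X)\}^2]$. We claim that $|E\dot h(W,a)|\le C\delta$ for each $a$. Let $\zeta$ be the arm-$a$ component of the direction.

The key cells give $|\zeta_0|+|\zeta_+-\sum_jd_j\zeta_j|\le C\delta$. Bit stratum $j$ has probability at least $c/j^2$, and in it

$$E(\dot h\mid A=a,X)=H'(av_j)\zeta_j+O(|\zeta_0|).$$

By (7), $|H'(0)|$ and $|H'(1)|$ are at least $c$. Jensen's inequality then gives $|\zeta_j|\le Cj\delta$. Since $\sum_jj|d_j|$ is bounded, $|\zeta_+|\le C\delta$. Averaging over $Z$ in the core gives $|\zeta_-|\le C\delta$.

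The core therefore contributes at most $C\delta$ to $|E\dot h(W,a)|$. Outside the core, $A$ is an independent fair coin, so the contribution is

$$2\,\big|E\{1(A=a,\ \text{not core})\,E(\dot h\mid Z,A,X)\}\big|\le2\delta .$$

This proves the claim.

The map $E(\dot h\mid Z,A,X)\mapsto E\{\dot h(W,1)-\dot h(W,0)\}$ is thus a well-defined linear functional of norm at most $C$. Its Riesz representer $t$ satisfies the constraint in (2) and has $Et^2\le C$. Hence $V_\tau\le\mathcal V(t)\le C$. ∎

The next lemma is a finite-grid version of the inequality of Weiss and Weinstein (1985).

**Lemma S3.** *Let $p_1,\dots,p_m$ be probability densities with $\int\sqrt{p_ip_{i+1}}\ge1-x$ for $i<m$, where $x+1/m<1$. Every bounded statistic $T$ satisfies*

$$\max_iE_i(T-i)^2\ge\frac{(1-x-1/m)^2}{8(x+1/m)}.$$

*Proof.* Put $a_i=\sqrt{p_i/m}$ for $1\le i\le m$, and $a_i=0$ for other integers $i$. Let $R=\sum_i\int a_ia_{i+1}$, so that $R\ge1-x-1/m$. Shifting the index gives

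$$\sum_i\int(T-i)\,a_i(a_{i+1}-a_{i-1})=R.$$

Also $\sum_i\int(a_{i+1}-a_i)^2=2(1-R)$, so $\sum_i\int(a_{i+1}-a_{i-1})^2\le8(1-R)$. The Cauchy–Schwarz inequality gives $R^2\le8(1-R)\,m^{-1}\sum_iE_i(T-i)^2$. ∎

We treat parts (ii) and (iii) of the theorems together. Say that an estimator has *margin* $\varepsilon>0$ on a family if the following holds for all large $n$.

- When $N\rho^2\to\infty$: $N\,\mathrm{MSE}\le(1-\varepsilon)V_{\tau,\mathrm{eff}}$ at every law in the family. In this case put $\Lambda=1$.
- When $N\rho^2\to0$: the sign is wrong with probability at most $1/2-\varepsilon$ at every law in the family with $|\tau_0|\ge c_0$. In this case put $\Lambda=1/2$.

The lower bounds assert that no polynomial-time estimator has a positive margin. Truncation to $[-1,1]$ preserves a margin, so we assume that estimators take values there.

A *reference model* is a family $\{Q_\theta\}$ of laws of $O$ of the following kind. With probability $\alpha$, the observation comes from the core law of Section 5.1, with an independent $X$ whose law is free of $\theta$. Otherwise it comes from a law free of $\theta$. The value of $X$ shows which case occurred.

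**Lemma S4.** *For each $\varepsilon\in(0,1/2)$ there is an integer $m$, not depending on $n$, with the following property. There are values $\theta_1,\dots,\theta_m$ and losses $\ell_i:[-1,1]\to[0,CN]$, computable in polynomial time, such that for all large $n$ we have $|\theta_i|\le\bar\theta$ and:*

*(a) In every reference model, every estimator $T$ has $\max_iE_{Q_{\theta_i}}\ell_i(T)\ge\Lambda-\varepsilon/3$.*

*(b) If $T$ has margin $\varepsilon$, then $E_P\,\ell_i(T)\le\Lambda-3\varepsilon/4$ at every law $P$ of the family with $|\theta-\theta_i|\le N^{-3}$.*

*Proof.* In a reference model, $\theta$ enters the observed law only through (S1), on an event of probability $\alpha/2$. The fraction in (S1) is $1+O(\rho)$. The Fisher information for $\tau=\alpha\theta/2$ in one observation is therefore

$$\frac4{\alpha^2}\cdot\frac\alpha2\cdot\frac{\rho^2}{\sigma^2}\{1+O(\rho)\}=\frac{1+O(\rho)}{V^\circ},$$

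uniformly in $|\theta|\le\bar\theta$. Integrating the derivative of the square root of the density gives

$$\int(\sqrt{p_\tau}-\sqrt{p_{\tau'}})^2\le\{1+O(\rho)\}\frac{(\tau-\tau')^2}{4V^\circ}.$$

For samples of size $N$, the affinity $\int\sqrt{p_\tau^{\otimes N}p_{\tau'}^{\otimes N}}$ is thus at least

$$1-\{1+O(\rho)\}\,\frac{N(\tau-\tau')^2}{8V^\circ}. \tag{S5}$$

Adjoining the estimator's random bits to the sample does not change it.

Suppose $N\rho^2\to\infty$. For a small rational $\delta>0$, put

$$\tau_i=i\delta\sqrt{V^\circ/N},\qquad\theta_i=2\tau_i/\alpha,\qquad \ell_i(t)=N(t-\tau_i)^2/V^\circ .$$

Lemma S3, applied to $T/\tau_1$, and (S5) give

$$\max_iE_{Q_{\theta_i}}\ell_i(T)\ge\frac{\delta^2(1-\delta^2/8-1/m)^2}{\delta^2+8/m}-o(1).$$

Choosing $\delta$ small and then $m$ large proves (a). For (b), note that $\theta_i\to0$, so $V_{\tau,\mathrm{eff}}/V^\circ\to1$ by Lemma S1. Replacing $\tau_0$ by $\tau_i$ changes the loss by $O(N^{-2})$. Hence $E_P\ell_i(T)\le1-\varepsilon+o(1)$.

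Suppose $N\rho^2\to0$. Take $m=2$, $\theta_1=-\bar\theta$, $\theta_2=\bar\theta$, and $\ell_i(t)=1(\operatorname{sign}t\ne\operatorname{sign}\theta_i)$. By (S5), the total variation distance between the two sample laws tends to zero, which proves (a). Part (b) follows from the definition of a margin. ∎

The last lemma is a version of the standard reduction to one-in-three satisfiability (Schaefer, 1978) that preserves uniqueness. The size of a circuit counts its inputs and gates.

**Lemma S5.** *Fix $m$. Let $F$ be a circuit of size $s$ with exactly one satisfying assignment $y$. Let $z_1,\dots,z_m$ be distinct binary strings of equal length, no longer than $y$, and let $w_1,\dots,w_m\in\{0,1\}^s$. From $F$ and these strings, one can construct in polynomial time an admissible matrix of order $n\in[s,Cs]$ whose solution begins with $w_i$ whenever $y$ begins with $z_i$.*

*Proof.* Extend $F$ by $O(ms)$ gates that test each prefix $z_i$ and produce $s$ further output bits. These bits equal $w_i$ if the input begins with $z_i$, and are zero if it begins with none of them. Use only NOT and AND gates, and make the outputs distinct wires by double negation.

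Introduce a binary variable for each input. For a NOT gate with input $x$, add a variable $\bar x$ and the equation $x+\bar x=1$. For an AND gate with inputs $x$ and $x'$, add five variables and the equations

$$x+\bar x=1,\quad t_{00}+t_{01}+x=1,\quad t_{10}+t_{11}+\bar x=1,\quad t_{00}+t_{10}+x'=1.$$

Their only binary solution has $t_{xx'}=1$ and the other three $t$'s zero. Thus $t_{11}$ is the output of the gate. Finally, add the equation that sets the output of $F$ to 1.

The inputs determine all the other variables, so the system has exactly one binary solution. There are no more equations than variables, so repeating a row makes the matrix square. Number the variables with the $s$ further outputs first. ∎

## S3 Proofs of main results

### S3.1 Proof of Theorem 1

Let $P_N$ be the empirical law, and put $\delta=\sum_o|P_N(o)-P(o)|$. By Hölder's inequality and the fourth moment of the binomial law,

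$$E\delta^4\le L^3\sum_oE|P_N(o)-P(o)|^4\le L^4/N^2. \tag{S6}$$

Write $x\lesssim y$ for $x\le CL^{c}y$, with $c$ absolute and $C$ depending only on $(\phi,\bar\gamma)$.

The function $g$ and its first two derivatives are bounded. The sample means of $g$, of its Jacobian and of $gg^\top$ therefore differ from their expectations by $\lesssim\delta$, uniformly in $\beta$. Assumption 2(ii) and the last component of $g$ give

$$\|\beta-\beta^*\|\lesssim\|Eg(O;\beta)\|. \tag{S7}$$

Letting $\beta\to\beta^*$ shows that the expected Jacobian $\mathbf B$ at $\beta^*$ has smallest singular value $\gtrsim1$.

Let $\psi$ be the last coordinate of $-(\mathbf B^\top\Upsilon^{-1}\mathbf B)^{-1}\mathbf B^\top\Upsilon^{-1}g(O;\beta^*)$. Then $|\psi|\lesssim1$ and $E\psi=0$. By the Gauss–Markov theorem,

$$E\psi^2=\min\{k^\top\Upsilon k:\mathbf B^\top k=(0,\dots,0,1)^\top\}.$$

The constraint forces the last entry of $k$ to be 1. Writing the other entries as the values of $-t$ on the cells turns this minimum into (2). Hence $E\psi^2=V_\tau$.

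By (S6) and Minkowski's inequality, part (i) follows from the deterministic bound

$$|\widehat\tau-\tau_0-P_N\psi|\lesssim\delta^2. \tag{S8}$$

The left side is always $\lesssim1$. We may therefore assume that $\delta\le(CL^c)^{-1}$ for any fixed large $C$ and $c$.

Since $\|G(\check\beta)\|\le\|G(\beta^*)\|\lesssim\delta$, (S7) gives $\|\check\beta-\beta^*\|\lesssim\delta$. Then $\|\widehat\Upsilon-\Upsilon\|\lesssim\delta$, and the eigenvalues of $\widehat\Upsilon$ lie in $[1/(2L),C]$. The same argument now gives $\|\widehat\beta-\beta^*\|\lesssim\delta$.

So $\widehat\beta$ is interior and satisfies $\widehat{\mathbf B}^\top\widehat\Upsilon^{-1}G(\widehat\beta)=0$, where $\widehat{\mathbf B}$ is the Jacobian of $G$ at $\widehat\beta$. We also have

$$\|\widehat{\mathbf B}-\mathbf B\|\lesssim\delta,\qquad\|G(\widehat\beta)-G(\beta^*)-\mathbf B(\widehat\beta-\beta^*)\|\lesssim\delta^2.$$

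Substituting these into the first-order condition proves (S8).

For (ii), it suffices to compute a pilot $\widetilde\gamma$ with $\|\widetilde\gamma-\gamma^*\|\lesssim\delta$ when $\delta$ is small as above. Adjoin the plug-in estimate of $\tau_0$ to get $\widetilde\beta$, and take one Gauss–Newton step:

$$\widetilde\beta-(\widetilde{\mathbf B}^\top\widetilde\Upsilon^{-1}\widetilde{\mathbf B})^{-1}\widetilde{\mathbf B}^\top\widetilde\Upsilon^{-1}G(\widetilde\beta),$$

with both sample matrices evaluated at $\widetilde\beta$. Return the last coordinate truncated to $[-2,2]$, or 0 if a step is undefined. The same expansions give (S8).

For the identity link, minimize $\|P_N[\{Y-h(W,A;\gamma)\}u_K]\|$ by linear least squares. The coefficient matrix has smallest singular value $\gtrsim1$ by Assumption 2(ii), so this is a valid pilot.

Under (3), each support point of $(W,A,X)$ has probability at least $1/L$, so all are observed when $\delta<1/L$. Minimize $\|P_N\{(Y-f)u_K\}\|$ over functions $f$ on this support, again by linear least squares. The minimizer satisfies

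$$(1/L-\delta)\max|f-h|\le\|P_N\{(f-h)u_K\}\|\le2\|P_N\{(Y-h)u_K\}\|\lesssim\delta .$$

Hence $|\phi^{-1}(f)-\gamma_a^{*\top}w|\lesssim\delta$ at every support point. Regress $\phi^{-1}(f)$ on $w$ over the support in each arm. By Assumption 2(ii), this design also has smallest singular value $\gtrsim1$, so the result is a valid pilot.

When $\delta$ is small, all the matrices inverted have polynomially bounded condition numbers. Polynomially many digits therefore keep the rounding error below $1/N$. ∎

### S3.2 Proof of Theorem 2

Part (i) follows from Lemmas S1 and S2 and Theorem 1, with $\kappa_0\ge\max(6c_1,2)$. The claim about $\widehat\tau_{\mathrm{DR}}$ follows from Lemma S1.

Suppose a polynomial-time estimator $T$, which may also be given $M$, has margin $\varepsilon$ on $\mathcal P_n$. We stop it at its time bound, so that it is defined on all inputs. Take $m$, $\theta_i$ and $\ell_i$ from Lemma S4. Let $F$ be a circuit of size $s$ with exactly one satisfying assignment $y$. We show how to find $y$, and may assume that $s$ is large.

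*Step 1: encoding candidate prefixes.* Let $z_1,\dots,z_m$ be distinct strings of equal length, no longer than $y$. Fix $n=\lceil Cs\rceil$, with $C$ from Lemma S5. This fixes $N$, $\rho$ and the $\theta_i$.

Let $\xi_i$ solve $\phi(b+r\xi_i)=\mu+5\theta_i/2$. By the choice of $\bar\theta$, it lies in a fixed compact subset of $(-1,1)$. By bisection, find $w_i\in\{0,1\}^s$ with $|\sum_{j\le s}d_jw_{ij}-\xi_i|\le2^{2-s}$.

Apply Lemma S5, and pad the matrix to order $n$ with new variables, each set to 1 by its own equation. Call the result $M$. The coordinates of its solution after the first $s$ add at most $2^{1-s}$ to $\xi$. So if $y$ begins with $z_i$, the parameter of $P_M$ satisfies

$$|\theta-\theta_i|\le C2^{-s}\le N^{-3}. \tag{S9}$$

*Step 2: excluding one candidate.* For $|\theta'|\le\bar\theta$, let $Q_{\theta'}$ be obtained from $P_M$ by using $\theta'$ in the core and replacing the outcome mean in the bit strata by $\mu$. This is a reference model. By (9), it is determined by $M$ and $\theta'$ without reference to $v$. Put $R_i=E_{Q_{\theta_i}}\ell_i(T)$. Lemma S4(a) gives

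$$\max_iR_i\ge\Lambda-\varepsilon/3 .$$

Suppose $y$ begins with $z_i$. By (9) and (S9), the sample laws under $P_M$ and $Q_{\theta_i}$ are within $CN(N^{-3}+2^{-n})$ in total variation. The loss is at most $CN$, so Lemma S4(b) gives

$$R_i\le\Lambda-3\varepsilon/4+o(1)\le\Lambda-2\varepsilon/3 .$$

Estimate each $R_i$ by running $T$ on $N^3$ independent simulated samples. Computing probabilities and losses to $n$ binary digits introduces a bias of $o(1)$. By Hoeffding's inequality, all $m$ estimates are within $\varepsilon/10$ of their targets, except with probability $Ce^{-cN}$. On that event, the candidate with the largest estimate is not a prefix of $y$.

We can thus discard one of any $m$ candidates in polynomial time, with probability at most $Ce^{-cN}$ of discarding a true prefix.

*Step 3: pruning.* Start with a list containing the empty string. In each round, extend every entry by 0 and by 1. While the list has at least $m$ entries, apply Steps 1 and 2 to $m$ of them and discard one.

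After at most $s$ rounds and $ms$ exclusions, fewer than $m$ full assignments remain. They include $y$ with probability at least $1-Cse^{-cN}$, and evaluating $F$ on each finds it. By the theorem of Valiant and Vazirani, NP = RP. This proves (ii) and (iii).

The reduction calls $T$ polynomially many times with $n=O(s)$, which also proves Remark 1. ∎

### S3.3 Proof of Theorem 3

Lemma S1 gives Assumption 1, model (1), the order of $V_{\tau,\mathrm{eff}}$, and the claim about $\widehat\tau_{\mathrm{DR}}$.

*Upper bound.* Consider the data with $X$ replaced by $\chi=\chi_J(X)$ for the true $J$. They still satisfy Assumption 1. The law of $(Y,W)$ given $(Z,A,X)$ depends on $X$ only through $\chi$. Replacing $t$ by $E(t\mid Z,A,\chi)$ in (2) therefore preserves the constraint and does not increase $\mathcal V(t)$. So the reduced data have the same $V_\tau$.

The reduced data have eight cells of equal probability, and

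$$E(\omega\mid Z,A,\chi)=(\rho^{(A)}Z-S/2+\chi/8)/2$$

changes by $1/8$ when $\chi$ changes sign. This gives Assumption 2(ii) with constant $L$. Also $\Delta=(2\theta-1/8)\omega+\theta/2$ with $|2\theta-1/8|\ge1/16$, so (S4) gives Assumption 2(iii) with constant $L$. Theorem 1 and its proof now give $V_\tau\le C$, and (4) holds for GMM with the true parity.

For every $J'$ we have $E\{\omega\chi_{J'}(X)\}=1(J'=J)/16$. Hoeffding's inequality and a union bound give

$$\mathrm{pr}(\widehat J\ne J)\le2^{n+1}e^{-N/2048}=o(1/N).$$

The estimators with the selected and the true parity are bounded, and they agree when $\widehat J=J$. Hence (4) also holds with the selected parity.

*Lower bounds.* Suppose a polynomial-time estimator $T$ has margin $\varepsilon$ on $\mathcal P_n'$, and take $m$, $\theta_i$ and $\ell_i$ from Lemma S4. Given a pair $(X,B)$ as in Assumption 3 and an index $i$, generate an observation from (5) and (6) with $\theta=\theta_i$, except that

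$$E(U\mid Z,A,X,B)=\rho^{(A)}Z-S/2+B/4 .$$

The right side lies in $[-1,1]$. For each $i$, use fresh pairs to form $N^3$ samples of size $N$, and average $\ell_i(T)$ over them. Declare that a parity is present if all $m$ averages are below $\Lambda-\varepsilon/2$.

If $E(B\mid X)=\chi_J(X)/2$, the generated law satisfies (10) and belongs to $\mathcal P_n'$. By Lemma S4(b), all the expected losses are at most $\Lambda-3\varepsilon/4$. If $E(B\mid X)=0$, the generated laws belong to a reference model. By Lemma S4(a), some expected loss is at least $\Lambda-\varepsilon/3$.

By Hoeffding's inequality, both error probabilities of this polynomial-time test tend to zero, uniformly in $J$. This contradicts Assumption 3. ∎
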